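# A Variational Approach to the Uniqueness of Economic Equilibrium Under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an exchange economy on a finite event tree, with spot markets, unrestricted forward contracts, strictly positive endowments and increasing concave expected utilities. Let the relative risk aversion of every agent lie in $[\alpha,\beta]$, and let $\rho\in[0,1)$ measure how far the endowments are from being proportional. We prove that normalized equilibrium prices exist and are unique if $\sqrt{(1+\rho)\beta}-\sqrt{(1-\rho)\alpha}\le 2$, with strict inequality when $\rho=0$. Under the same condition a price adjustment procedure converges. For every triple $(\alpha,\beta,\rho)$ whose left-hand side exceeds $2$, some economy has at least three equilibria.

**Keywords** Radner equilibrium; Uniqueness; Relative risk aversion; Variational inequality

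## 1 Introduction

In [14], Radner defined equilibrium for a sequence of markets, building on the securities of Arrow [1] and the contingent commodities of Debreu [5]. Milasi and Scopelliti [10] recast a model of this type as a stochastic quasi-variational inequality and proved that an equilibrium exists ([10], Theorem 4). In their Remark 4 they indicate strict monotonicity of the demand map as a route to uniqueness, and they leave the question open.

Our purpose is to strengthen that theorem from existence to existence and uniqueness. A further hypothesis is unavoidable, and we find the best one that can be stated in terms of three numbers. Two of them, $\alpha\le\beta$, bound the agents' relative risk aversion. The third, $\rho$, measures how strongly prices affect the distribution of wealth. With strictly positive endowments and unrestricted forward positions, normalized equilibrium prices are unique when

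$$\sqrt{(1+\rho)\beta}-\sqrt{(1-\rho)\alpha}\le 2, \tag{1}$$

the inequality being strict if $\rho=0$. Utilities may differ across agents and scenarios, and they need not be homothetic or separable over dates and commodities. Whenever (1) fails, there is an economy with the same three numbers and at least three equilibria.

The literature on uniqueness is surveyed in [17]. For arbitrary endowments, the classical criterion requires separable utilities with $\beta\le1$ (see [7]). Codenotti et al. [4] reach elasticity $1/2$, which corresponds to $\beta=2$, for CES utilities. Two-good economies are treated in [9, 19], and economies with many commodities and patient consumers in [18]. For proportional endowments, Mitjushin and Polterovich [11] obtain the bound $4$, which they impose only on the curvature along rays. Quah [12] replaces it, for expected utility, by $\beta-\alpha\le4$. In [13] he develops this argument for non-proportional endowments and obtains the weak axiom near an equilibrium. The recent preprint [8] studies uniqueness for CES demand, starting from the benchmarks of close preferences and close endowments. Our utilities are CES when $\alpha=\beta$, and we claim no priority in that case.

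The interest of (1) lies in the range $\beta>2$ with $\alpha<\beta$. For $\alpha=0$ it reads $\beta\le4/(1+\rho)$, which joins the constants $4$ and $2$. For $\rho=0$ it gives $\beta-\alpha<4+4\sqrt\alpha$, which is wider than the range of [12] for every $\alpha>0$. The proof replaces monotonicity of the excess demand by an inequality in which demands are valued at weighted geometric means of two price systems.

Section 2 presents the economy, and Section 3 defines the three parameters. In Section 4 we state the assumptions and pass to present-value prices. Section 5 contains the inequality for the excess demand, the main theorem and its sharpness. Section 6 gives a convergent procedure for computing the equilibrium.

## 2 Set up of the Model

We follow the model of [10]. The dates are $0,1,\dots,T$, with $T\ge1$. Information is described by a finite tree with root $\xi_0$ and a set $\Xi$ of $N$ nodes. A *scenario* $\omega\in\Omega$ is a path from the root to a node of date $T$, and it has probability $\pi(\omega)>0$.

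There are $H$ commodities at each node. We index the $n:=HN$ contingent commodities by $j=(\xi,h)$. For $x\in\mathbb R^n$, we write $x(\xi)\in\mathbb R^H$ for its part at $\xi$, and $x(\omega)\in\mathbb R^{C}$, with $C:=H(T+1)$, for its part along $\omega$. Plans indexed by nodes are automatically nonanticipative.

Each agent $i\in\mathcal I:=\{1,\dots,I\}$ has an endowment $e_i\in\mathbb R^n_{++}$ and the expected utility

$$\mathcal U_i(x):=\sum_{\omega\in\Omega}\pi(\omega)f_{i\omega}(x(\omega)).$$

We choose the unit of each contingent commodity so that

$$\sum_{i\in\mathcal I}e_i=\mathbf 1:=(1,\dots,1).$$

Thus $e_{ij}$ is the share of commodity $j$ owned by agent $i$. The assumptions on utilities made below do not depend on the units.

At each node $\xi$ a *spot market* opens, with prices $p(\xi)\in\mathbb R^H_+$. At the root there is also a *forward market*, where one unit of commodity 1 delivered at $\xi\ne\xi_0$ costs $q(\xi)\ge0$. The budget set $M_i(p,q)$ consists of the pairs $(x,z)\in\mathbb R^n_+\times\mathbb R^{N-1}$ such that

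$$\langle p(\xi_0),x(\xi_0)-e_i(\xi_0)\rangle+\langle q,z\rangle\le0,\qquad \langle p(\xi),x(\xi)-e_i(\xi)\rangle\le p^1(\xi)z(\xi)\quad\forall\xi\ne\xi_0 .$$

We put no a priori bound on $z$. Remark 1 compares this with the convention of [10]. The economy is denoted by $\mathcal E$.

**Definition 1.** *An* equilibrium of plans, prices, and price expectations *for $\mathcal E$ is a vector $((\bar x_i,\bar z_i)_{i\in\mathcal I},\bar p,\bar q)$ such that*

- *for each $i$, the pair $(\bar x_i,\bar z_i)$ maximizes $\mathcal U_i(x)$ over $M_i(\bar p,\bar q)$;*
- *$\sum_i\bar x_i\le\mathbf 1$ and $\sum_i\bar z_i=0$.*

Budget sets do not change if $(p(\xi_0),q)$, or a single $p(\xi)$ with $\xi\ne\xi_0$, is multiplied by a positive number. We call prices *normalized* if $p^1(\xi)=1$ for all $\xi\in\Xi$.

## 3 Risk aversion and endowments: preliminary notions

**Definition 2.** *Let $0\le\alpha\le\beta<\infty$. A nondecreasing concave function $g:\mathbb R^d_{++}\to\mathbb R$ has* relative risk aversion in $[\alpha,\beta]$ *if, for every $h\in\mathbb R^d$,*

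$$\alpha\sum_jh_j^2\,x_j\partial_jg\ \le\ -\sum_{j,k}h_jh_k\,x_jx_k\partial_{jk}g\ \le\ \beta\sum_jh_j^2\,x_j\partial_jg \tag{2}$$

*holds on $\mathbb R^d_{++}$ in the sense of distributions (pointwise, if $g$ is $C^2$).*

For $g=\sum_jg_j(x_j)$ with $g_j'>0$, this is the usual condition $\alpha\le-x_jg_j''/g_j'\le\beta$. A nonseparable example is a utility with constant relative risk aversion $\gamma$ applied to a CES index of elasticity $\sigma$. It satisfies (2) when $\gamma$ and $1/\sigma$ belong to $[\alpha,\beta]$.

In the variables $\log x_j$, the inequalities (2) are linear in $g$ and have constant coefficients. They are therefore preserved by positive linear combinations, by changes of units, by the addition of dummy variables, and by mollification in these variables.

Let $\Delta:=\{P\in\mathbb R^n_+:\sum_jP_j=1\}$. Prices $P\in\Delta$ determine the wealth distribution $W(P):=(\langle P,e_i\rangle)_{i\in\mathcal I}$, which is a positive probability vector. For nonnegative vectors, let $d(a,b):=\big(\sum_k(\sqrt{a_k}-\sqrt{b_k})^2\big)^{1/2}$ be the Hellinger distance.

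**Definition 3.** *The* endowment coefficient *of $\mathcal E$ is*

$$\rho_e:=\sup\left\{\frac{d(W(P),W(Q))}{d(P,Q)}:\ P,Q\in\Delta,\ P\ne Q\right\}.$$

One has $\rho_e=0$ exactly when $W$ is constant, that is, when the endowments are proportional.

We shall use two known results. In the second, $\operatorname{osc}\phi:=\max_j\phi_j-\min_j\phi_j$, and $\kappa(A):=\min_{i,l,j,k}A_{ij}A_{lk}/(A_{ik}A_{lj})$ for a matrix $A$ with positive entries.

**Theorem 1** (See [2], Corollary 3.1). *Let $Y\subset\mathbb R^n$ be nonempty, compact and convex. Let $\Phi:Y\rightrightarrows\mathbb R^n$ be upper semicontinuous, with nonempty, compact, convex values. Then there are $\bar y\in Y$ and $\varphi\in\Phi(\bar y)$ such that $\langle\varphi,y-\bar y\rangle\le0$ for all $y\in Y$.*

**Theorem 2** (Birkhoff–Hopf, see [6]). *If a rectangular matrix $A$ has positive entries and row sums equal to one, then for every vector $\phi$*

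$$\operatorname{osc}(A\phi)\le\frac{1-\sqrt{\kappa(A)}}{1+\sqrt{\kappa(A)}}\operatorname{osc}\phi .$$

The next bound makes $\rho_e$ easy to estimate. The passage from the $\chi^2$ distance to the Hellinger distance in its proof is the method of Choi, Ruskai and Seneta [3].

**Proposition 1.** *Let $\kappa:=\kappa((e_{ij}))$. Then $\rho_e\le\tau:=(1-\sqrt\kappa)/(1+\sqrt\kappa)<1$.*

*Proof.* By continuity it suffices to consider strictly positive $P,Q\in\Delta$. Fix $t\in[0,1]$, put $V:=(1-t)P+tQ$, and define

$$(A\phi)_i:=\frac{\sum_je_{ij}V_j\phi_j}{W_i(V)},\qquad (A^*\psi)_j:=\sum_ie_{ij}\psi_i .$$

These operators are adjoint between $L^2(V)$ and $L^2(W(V))$. Both have row sums one, and $\kappa(A)=\kappa(A^*)=\kappa$. The self-adjoint operator $A^*A$ preserves the subspace of vectors with $V$-mean zero, on which $\operatorname{osc}$ is a norm. By Theorem 2, its eigenvalues on this subspace are at most $\tau^2$. The choice $\phi_j=(P_j-Q_j)/V_j$ gives

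$$\sum_i\frac{(W_i(P)-W_i(Q))^2}{(1-t)W_i(P)+tW_i(Q)}\le\tau^2\sum_j\frac{(P_j-Q_j)^2}{(1-t)P_j+tQ_j}.$$

Let $\mu$ be the semicircle law on $[0,1]$, whose density is proportional to $\sqrt{t(1-t)}$. For $a,b>0$ one has $\int((1-t)a+tb)^{-1}d\mu(t)=4(\sqrt a+\sqrt b)^{-2}$. Integrating the last inequality against $\mu$ yields $d(W(P),W(Q))^2\le\tau^2d(P,Q)^2$. □

## 4 The equilibrium model by present values

For all $i\in\mathcal I$ and $\omega\in\Omega$ we consider the following conditions.

**Assumptions F**

(F.1) $f_{i\omega}:\mathbb R^C_+\to[-\infty,\infty)$ is upper semicontinuous, concave, and finite on $\mathbb R^C_{++}$.

(F.2) $f_{i\omega}$ is nondecreasing. At each point where it is finite, it increases strictly when commodity 1 is added at any date.

(F.3) $f_{i\omega}$ has relative risk aversion in $[\alpha,\beta]$.

Conditions (F.1) and (F.2) follow from Assumptions F of [10], and they also admit logarithmic and power utilities. Condition (F.3) is the additional hypothesis. We denote by (U.1), (U.2) and (U.3) the same three properties for a function on $\mathbb R^n_+$, with "node" in place of "date".

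**Proposition 2.** *Under (F.1) and (F.2), each $\mathcal U_i$ satisfies (U.1) and (U.2). If (F.3) also holds, then $\mathcal U_i$ satisfies (U.3).*

*Proof.* The function $\mathcal U_i$ is a positive linear combination of the $f_{i\omega}$, each regarded as a function of $n$ variables. This operation preserves (2), monotonicity and the properties in (F.1). Strict increase in commodity 1 holds at every node, because every node lies on a scenario of positive probability. □

Let $\mathcal U$ satisfy (U.1) and (U.2). For $P\in\mathbb R^n_+$ and $w>0$, let $X(P,w)$ be the set of maximizers of $\mathcal U$ on $\{x\ge0:\langle P,x\rangle\le w\}$. It is nonempty if $P\in\mathbb R^n_{++}$. Some strictly positive plan is always affordable, so $\mathcal U$ is finite on $X(P,w)$. Moreover,

$$x\in X(P,w),\quad \mathcal U(y)\ge\mathcal U(x)\quad\Longrightarrow\quad\langle P,y\rangle\ge w, \tag{3}$$

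since otherwise some commodity 1 could be added to $y$ within the budget. In particular $\langle P,x\rangle=w$.

For $P\in\Delta$, let $X_i(P)$ be the set of maximizers for $\mathcal U_i$ and $w=W_i(P)$. The *excess demand* is $Z(P):=\sum_iX_i(P)-\mathbf 1$. It obeys Walras' law: $\langle P,\zeta\rangle=0$ for $\zeta\in Z(P)$.

We call $(\bar x,\bar P)$ a *present-value equilibrium* if $\bar P\in\Delta$, $\bar x_i\in X_i(\bar P)$ for all $i$, and $\sum_i\bar x_i\le\mathbf 1$. The following equivalence goes back to Arrow [1].

**Proposition 3.** *Assume (F.1) and (F.2). The prices of every equilibrium of $\mathcal E$ can be normalized. Equilibria with normalized prices correspond bijectively to present-value equilibria, with the same consumption plans, through*

$$p(\xi)=\frac{P(\xi)}{P^1(\xi)},\qquad q(\xi)=\frac{P^1(\xi)}{P^1(\xi_0)},\qquad z_i(\xi)=\langle p(\xi),x_i(\xi)-e_i(\xi)\rangle . \tag{4}$$

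*Proof.* In either kind of equilibrium, the utility of agent $i$ is at least $\mathcal U_i(e_i)>-\infty$. By (U.2), commodity 1 cannot be obtained for free at any node. Hence all $p^1(\xi)$ and $q(\xi)$, respectively all $P^1(\xi)$, are positive. The first two formulas in (4) are a bijection between normalized prices and points of $\Delta$ with these positivity properties.

Let $(p,q)$ correspond to $P$. Multiply the constraint at each $\xi\ne\xi_0$ by $q(\xi)$ and add the results to the constraint at $\xi_0$. This shows that $(x,z)\in M_i(p,q)$ implies $\langle P,x-e_i\rangle\le0$, and that equality forces $z$ to be given by (4). Conversely, if $x\ge0$ and $\langle P,x-e_i\rangle\le0$, then (4) defines a $z$ with $(x,z)\in M_i(p,q)$. So the two problems of agent $i$ have the same optimal consumption plans, and by (3) each such plan determines $z_i$.

Finally, in a present-value equilibrium, Walras' law and $\sum_i\bar x_i\le\mathbf 1$ give $\bar P_j(\sum_i\bar x_{ij}-1)=0$ for each $j$. Therefore $\sum_i\bar z_i=0$. □

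**Remark 1.** In [10] the constraints $|z_i(\xi)|\le R(\xi)$, with $R(\xi)>1$ in our units, are added as causing no loss of generality. Suppose, as there, that the utilities are $C^1$ on the closed orthant. Let $L$ be the maximum of $\partial_{(\xi,h)}\mathcal U_i/\partial_{(\xi,1)}\mathcal U_i$ over $i,\xi,h$ and $[0,1]^n$.

Consider an equilibrium of either model, with normalized prices. The spot constraints bind, so $z_i$ is given by (4), and each commodity with a positive price at $\xi\neq\xi_0$ is consumed by someone. That agent could exchange it for commodity 1, whence $p^h(\xi)\le L$ and $|z_i(\xi)|\le1+(H-1)L$.

Slack constraints can be dropped from a concave program. Hence the two models have the same equilibria if $R(\xi)>1+(H-1)L$ for all $\xi\ne\xi_0$. For $H=1$ this covers every bound allowed in [10]. We make no claim about position limits that bind.

## 5 A variational formulation

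By Walras' law, $\bar P$ is a present-value equilibrium price if and only if it solves the generalized variational inequality

$$\text{find }\bar P\in\Delta\text{ and }\bar\zeta\in Z(\bar P)\text{ such that }\quad\langle\bar\zeta,P-\bar P\rangle\le0\qquad\forall P\in\Delta. \tag{5}$$

We look for a substitute for the strict monotonicity of $-Z$. Throughout Propositions 4 and 5, we fix $\rho\in(0,1)$ and $K\ge1$ such that

$$\alpha_0:=\frac{(K-1)^2}{1-\rho}\le\alpha\le\beta\le\beta_0:=\frac{(K+1)^2}{1+\rho}. \tag{6}$$

If $\rho$ satisfies (1), one can take $K=1+\sqrt{(1-\rho)\alpha}$. For $P,Q\in\mathbb R^n_+$ we set

$$\theta:=\frac{\rho}{2K}\in\Big(0,\frac12\Big),\qquad [P,Q]:=\big(P_j^{\theta}Q_j^{1-\theta}\big)_{j=1}^n .$$

The first step is algebraic. In its application, $u$ and $v$ will be the rates of change of consumption and prices.

**Proposition 4.** *Let $m$ be a strictly positive probability vector, and equip $\mathbb R^n$ with the inner product $(u,v)_m:=\sum_jm_ju_jv_j$. Let $\Gamma$ be self-adjoint for this product, with spectrum in $[\alpha_0,\beta_0]$. If $v+\Gamma u$ is a multiple of $\mathbf 1$, then*

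$$\theta\|v\|_m^2+(u,v)_m\le\frac{\theta}{\rho^2}\,(\mathbf 1,u+v)_m^2 . \tag{7}$$

*Proof.* We omit the index $m$. Write $\Gamma=\alpha_0\mathrm{Id}+(\beta_0-\alpha_0)\Theta$, where $\Theta$ is self-adjoint with spectrum in $[0,1]$. Put $u'':=\Theta u$ and $u':=u-u''$. Then

$$(u',u'')\ge0,\qquad g:=\Gamma u=\alpha_0u'+\beta_0u'',\qquad v=Ky\mathbf 1-g\quad\text{for some }y\in\mathbb R .$$

Let $a:=\frac{K-1}{1-\rho}$, $b:=\frac{K+1}{1+\rho}$ and $M:=2K-\rho(1+K^2)$. The definitions of $\alpha_0$ and $\beta_0$ give

$$K^2-1+(1-\rho K)\alpha_0=Ma,\qquad K^2-1+(1-\rho K)\beta_0=Mb,$$

$$2K-\rho\alpha_0=\frac{M}{1-\rho},\qquad 2K-\rho\beta_0=\frac{M}{1+\rho}.$$

Subtracting the last two identities, we get $M=\frac12(1-\rho^2)(\beta_0-\alpha_0)\ge0$. We now substitute for $v$ and then use the four identities:

$$\begin{aligned}
&2y(\mathbf 1,u+v)-\rho y^2-\rho\|v\|^2-2K(u,v)\\
&\quad=My^2-2y\big(\mathbf 1,(K^2-1)u+(1-\rho K)g\big)+(2Ku-\rho g,\,g)\\
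&\quad=M\Big[y^2-2y(\mathbf 1,au'+bu'')+a^2\|u'\|^2+b^2\|u''\|^2+\frac{2(K^2+1)}{1-\rho^2}(u',u'')\Big]\\
&\quad=M\Big[\|y\mathbf 1-au'-bu''\|^2+\frac{4}{1-\rho^2}(u',u'')\Big]\ \ge\ 0 .
\end{aligned}$$

It follows that

$$\rho\|v\|^2+2K(u,v)\le2y(\mathbf 1,u+v)-\rho y^2\le\rho^{-1}(\mathbf 1,u+v)^2 .$$

Division by $2K$ gives (7). □

We next integrate (7) along a suitable curve of prices and incomes.

**Proposition 5.** *Let $\mathcal U$ satisfy (U.1)–(U.3), and let (6) hold. For all $P,Q\in\mathbb R^n_+$, $w,w'>0$, $x\in X(P,w)$ and $x'\in X(Q,w')$,*

$$\langle[P,Q],x\rangle+\langle[Q,P],x'\rangle\ \ge\ w+w'-\frac{4\theta(1-\theta)}{\rho^2}\big(\sqrt w-\sqrt{w'}\big)^2 . \tag{8}$$

*Proof.*

**Claim 1.** *Inequality (8) holds for $P,Q\in\mathbb R^n_{++}$ and any utility that is smooth on $\mathbb R^n_{++}$, has strictly positive gradient and negative definite Hessian, has relative risk aversion in $[\alpha_0,\beta_0]$, and has strictly positive demands.*

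For $s\in[0,1]$, define

$$P_j(s):=\big((1-s)P_j^{1-\theta}+sQ_j^{1-\theta}\big)^{1/(1-\theta)},\qquad w(s):=\big((1-s)\sqrt w+s\sqrt{w'}\big)^2 .$$

Along these curves,

$$\ddot P_j(s)=\theta\,\frac{\dot P_j(s)^2}{P_j(s)},\qquad \frac{\dot w(s)^2}{w(s)}=4\big(\sqrt w-\sqrt{w'}\big)^2 .$$

The demand $x(s)$ and its multiplier $\lambda(s)>0$ solve $\nabla\mathcal U(x(s))=\lambda(s)P(s)$ and $\langle P(s),x(s)\rangle=w(s)$. They are smooth in $s$ by the implicit function theorem. With all quantities evaluated at $s$, put

$$m_j:=\frac{P_jx_j}{w},\qquad u_j:=\frac{\dot x_j}{x_j},\qquad v_j:=\frac{\dot P_j}{P_j},\qquad \Gamma_{jk}:=-\frac{x_k\,\partial_{jk}\mathcal U}{\partial_j\mathcal U}.$$

Since $m_j\Gamma_{jk}=-x_jx_k\partial_{jk}\mathcal U/(\lambda w)$, the operator $\Gamma$ is self-adjoint for $(\cdot,\cdot)_m$. By (2), its spectrum lies in $[\alpha_0,\beta_0]$. Differentiating the first-order conditions and the budget equation gives

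$$v+\Gamma u=-(\dot\lambda/\lambda)\mathbf 1,\qquad (\mathbf 1,u+v)_m=\dot w/w .$$

By Proposition 4, the function $J(s):=\langle\dot P(s),x(s)\rangle$ therefore satisfies

$$\dot J(s)=w(s)\big(\theta\|v\|_m^2+(u,v)_m\big)\le\frac{4\theta}{\rho^2}\big(\sqrt w-\sqrt{w'}\big)^2 .$$

At the endpoints,

$$(1-\theta)J(0)=\langle[P,Q],x\rangle-w,\qquad (1-\theta)J(1)=w'-\langle[Q,P],x'\rangle .$$

Integration over $[0,1]$ gives (8).

**Claim 2.** *For general $\mathcal U$ and $P,Q\in\mathbb R^n_{++}$, inequality (8) holds for at least one pair $x\in X(P,w)$, $x'\in X(Q,w')$.*

For $\varepsilon\in(0,1)$, let $\varphi_\varepsilon$ be a smooth probability density with compact support in $(1-\varepsilon,1)^n$. On $\mathbb R^n_{++}$ define

$$\mathcal U_\varepsilon(x):=\int\mathcal U(k_1x_1,\dots,k_nx_n)\,\varphi_\varepsilon(k)\,dk-\varepsilon\sum_jx_j^{1-\beta_0},$$

and put $\mathcal U_\varepsilon:=-\infty$ on the boundary of the orthant. The integral is a mollification in the variables $\log x_j$. It is smooth, concave and nondecreasing, and it satisfies (2).

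Since $\beta_0>2$, the second term has positive gradient, negative definite Hessian and relative risk aversion $\beta_0$. It also tends to $-\infty$ at the boundary, while $\mathcal U$ is bounded above on bounded sets. Hence Claim 1 applies to $\mathcal U_\varepsilon$. Moreover, $\mathcal U_\varepsilon\le\mathcal U$, and $\mathcal U_\varepsilon\to\mathcal U$ pointwise on $\mathbb R^n_{++}$.

Let $x_\varepsilon$ and $x'_\varepsilon$ be the demands for $\mathcal U_\varepsilon$. The budget sets are compact, so along a sequence $\varepsilon\to0$ these demands converge to affordable plans $x$ and $x'$. For every strictly positive $y$ with $\langle P,y\rangle\le w$, upper semicontinuity gives

$$\mathcal U(x)\ge\limsup\mathcal U(x_\varepsilon)\ge\limsup\mathcal U_\varepsilon(x_\varepsilon)\ge\lim\mathcal U_\varepsilon(y)=\mathcal U(y).$$

This extends to every affordable $y$, by mixing $y$ with a strictly positive affordable plan and using concavity. Thus $x\in X(P,w)$, and likewise $x'\in X(Q,w')$. Inequality (8) passes to the limit.

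**Claim 3.** *Inequality (8) holds for all $P,Q,x,x'$ as in the statement.*

We use Slutsky compensation. For $\eta,s>0$, put

$$c:=[P,Q]+\eta\mathbf 1,\qquad P_s:=P+sc,\qquad w_s:=\langle P_s,x\rangle,$$

$$c':=[Q,P]+\eta\mathbf 1,\qquad Q_s:=Q+sc',\qquad w'_s:=\langle Q_s,x'\rangle .$$

Let $x_s\in X(P_s,w_s)$ and $x_s'\in X(Q_s,w_s')$ be a pair given by Claim 2. Since $x$ is affordable at $(P_s,w_s)$, we have $\mathcal U(x_s)\ge\mathcal U(x)$. By (3), $\langle P,x_s\rangle\ge\langle P,x\rangle$. Together with $\langle P_s,x_s\rangle\le\langle P_s,x\rangle$, this gives $\langle c,x_s\rangle\le\langle c,x\rangle$. In the same way $\langle c',x'_s\rangle\le\langle c',x'\rangle$.

For small $s$, continuity gives $[P_s,Q_s]\le c$ and $[Q_s,P_s]\le c'$. Hence

$$\langle c,x\rangle+\langle c',x'\rangle\ge w_s+w'_s-\frac{4\theta(1-\theta)}{\rho^2}\big(\sqrt{w_s}-\sqrt{w_s'}\big)^2 .$$

Let $s\to0$, so that $w_s\to w$ and $w_s'\to w'$, and then let $\eta\to0$. □

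We can now aggregate over the agents, under the following condition.

**(C)** *Inequality (1) holds for some $\rho\in(0,1)$ with $\rho\ge\rho_e$.*

The left-hand side of (1) is continuous in $\rho$, and strictly increasing unless $\beta=0$. Also $\rho_e<1$ by Proposition 1. So (C) says exactly that (1) holds at $\rho=\rho_e$, strictly if $\rho_e=0$.

**Theorem 3.** *Let Assumptions F and (C) hold. Take $\rho$ as in (C), $K=1+\sqrt{(1-\rho)\alpha}$ and $\theta=\rho/(2K)$. For all $P,Q\in\Delta$, $\zeta\in Z(P)$ and $\zeta'\in Z(Q)$,*

$$\langle[P,Q],\zeta\rangle+\langle[Q,P],\zeta'\rangle\ge G(P,Q), \tag{9}$$

*where*

$$G(P,Q):=\sum_j\big(P_j^\theta-Q_j^\theta\big)\big(P_j^{1-\theta}-Q_j^{1-\theta}\big)-4\theta(1-\theta)\,d(P,Q)^2 .$$

*The function $G$ is continuous, and $G(P,Q)>0$ whenever $P\ne Q$.*

*Proof.* Apply (8) to each agent, with $w=W_i(P)$ and $w'=W_i(Q)$, and sum over $i$. Since $\rho\ge\rho_e$,

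$$\begin{aligned}\langle[P,Q],\zeta+\mathbf 1\rangle+\langle[Q,P],\zeta'+\mathbf 1\rangle&\ge2-\frac{4\theta(1-\theta)}{\rho^2}\,d(W(P),W(Q))^2\\&\ge2-4\theta(1-\theta)\,d(P,Q)^2 .\end{aligned}$$

The sum in the definition of $G$ equals $2-\langle[P,Q]+[Q,P],\mathbf 1\rangle$, so (9) follows.

Positivity of $G$ is the elementary Stroock–Varopoulos inequality. For $0\le a<b$, the Cauchy–Schwarz inequality gives

$$4\big(\sqrt b-\sqrt a\big)^2=\Big(\int_a^bt^{-1/2}dt\Big)^2<\int_a^bt^{\theta-1}dt\int_a^bt^{-\theta}dt=\frac{(b^\theta-a^\theta)(b^{1-\theta}-a^{1-\theta})}{\theta(1-\theta)} .$$

The inequality is strict because $\theta\ne1/2$. □

If $\theta$ were $0$, the left-hand side of (9) would equal $-\langle P-Q,\zeta-\zeta'\rangle$, by Walras' law. In this sense (9) replaces the strict monotonicity mentioned in Remark 4 of [10].

We come to the main result. Part (a) is classical and is proved for completeness. Part (b) is the improvement.

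**Theorem 4.** *Let $\mathcal E$ be the economy of Section 2, and let (F.1) and (F.2) hold.*

*(a) There exists an equilibrium of plans, prices, and price expectations.*

*(b) Suppose in addition that (F.3) holds and that*

$$\sqrt{(1+\rho_e)\beta}-\sqrt{(1-\rho_e)\alpha}\le2,$$

*with strict inequality if $\rho_e=0$. Then all equilibria have the same normalized spot and forward prices, and they give each agent the same utility. If the $f_{i\omega}$ are also strictly concave where finite, the consumption plans and forward positions are unique as well.*

*Proof.* (a) For $P\in\Delta$, let $\widetilde X_i(P)$ be the set of maximizers of $\mathcal U_i$ on $\{x\in[0,2]^n:\langle P,x\rangle\le W_i(P)\}$. It is nonempty, compact and convex.

We check that $\widetilde X_i$ has a closed graph. Let $P^k\to P$ and $x^k\to x$, with $x^k\in\widetilde X_i(P^k)$. Then $x$ is feasible at $P$. If $y$ is feasible at $P$ and $t\in(0,1)$, the plan $(1-t)y+te_i/2$ is feasible at $P^k$ for large $k$. Hence

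$$\mathcal U_i(x)\ge\limsup_k\mathcal U_i(x^k)\ge(1-t)\,\mathcal U_i(y)+t\,\mathcal U_i(e_i/2).$$

Letting $t\to0$ shows that $x\in\widetilde X_i(P)$.

The map $\sum_i\widetilde X_i-\mathbf 1$ is thus upper semicontinuous. By Theorem 1, there are $\bar P\in\Delta$ and $\bar x_i\in\widetilde X_i(\bar P)$ such that $\bar\zeta:=\sum_i\bar x_i-\mathbf 1$ satisfies $\langle\bar\zeta,P\rangle\le\langle\bar\zeta,\bar P\rangle\le0$ for all $P\in\Delta$. Hence $\bar\zeta\le0$, and so $\bar x_i\le\mathbf 1$. The truncation is therefore slack, and concavity gives $\bar x_i\in X_i(\bar P)$. Proposition 3 yields an equilibrium of $\mathcal E$.

(b) Let $P$ and $Q$ be present-value equilibrium prices, with excess demands $\zeta\le0$ and $\zeta'\le0$. The left-hand side of (9) is nonpositive, so $P=Q$ by Theorem 3. By Proposition 3 the normalized prices are unique, and hence so are the optimal values of the agents' problems. If the $f_{i\omega}$ are strictly concave, so is each $\mathcal U_i$. Then $X_i(P)$ is a single point, and (4) determines $z_i$. □

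**Corollary 1.** *Let Assumptions F hold, and let $\Lambda>1$ be such that the shares satisfy $\max_je_{ij}\le\Lambda\min_je_{ij}$ for every $i$. If*

$$\sqrt{\Lambda\beta}-\sqrt\alpha\le\sqrt{2(\Lambda+1)},$$

*then normalized equilibrium prices exist and are unique.*

*Proof.* Here $\kappa\ge\Lambda^{-2}$, so Proposition 1 gives $\rho_e\le\rho:=(\Lambda-1)/(\Lambda+1)$. The displayed inequality is (1) for this $\rho$, so (C) holds. □

For example, when $\Lambda=3/2$, the interval $[\alpha,\beta]$ may be $[0,10/3]$, $[2,8]$ or $[5,13]$. This holds for any number of agents, dates, scenarios and commodities.

**Remark 2.** With proportional endowments, each agent may have her own interval $[\alpha_i,\beta_i]$, provided that $\sqrt{\beta_i}-\sqrt{\alpha_i}<2$. Take $K_i=1$ if $\alpha_i=0$. Otherwise take $K_i$ strictly between $\max\{1,\sqrt{\beta_i}-1\}$ and $1+\sqrt{\alpha_i}$. For a small common $\theta>0$, condition (6) holds for agent $i$ with $K_i$ and $\rho_i:=2K_i\theta$. The last term of (8) vanishes because $W$ is constant. So (9) and uniqueness follow as before.

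We now show that the constant $2$ in (1) cannot be increased, for any value of the parameters. We use mirror-image economies, a standard source of multiplicity (see [16]).

**Theorem 5.** *Let $0\le\alpha\le\beta$ and $r\in[0,1)$ satisfy $\sqrt{(1+r)\beta}-\sqrt{(1-r)\alpha}>2$. There is an economy with two agents which satisfies Assumptions F, has $\rho_e=r$, and has at least three equilibria with distinct normalized prices.*

*Proof.* Take $T=H=|\Omega|=1$, so that $n=2$, and set

$$e_1=\Big(\frac{1+r}2,\frac{1-r}2\Big),\qquad e_2=\Big(\frac{1-r}2,\frac{1+r}2\Big).$$

Proposition 1 gives $\rho_e\le r$. Since $W(\frac12+t,\frac12-t)=(\frac12+rt,\frac12-rt)$, comparison with $(\frac12,\frac12)$ as $t\to0$ shows that $\rho_e=r$.

For a number $m\in(0,1)$ to be chosen, let $\phi$ and $\psi$ satisfy

$$\phi'(x)=(x/m)^{-\alpha},\qquad \psi'(x)=\big(x/(1-m)\big)^{-\beta},$$

and extend them to $0$ by their limits. The utilities

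$$\mathcal U_1(x_1,x_2)=\phi(x_1)+\psi(x_2),\qquad \mathcal U_2(x_1,x_2)=\psi(x_1)+\phi(x_2)$$

satisfy Assumptions F.

Let $(a(t),b(t))$ be the demand of agent 1 at prices proportional to $(\mathrm e^t,\mathrm e^{-t})$. Since $\beta>0$, her utility is strictly concave along budget lines, so this demand is unique and continuous in $t$. By symmetry, the excess demand for the first good is

$$\zeta(t)=a(t)+b(-t)-1 .$$

By Walras' law, the zeros of $\zeta$ are equilibria. We have $(a(0),b(0))=(m,1-m)$, so $\zeta(0)=0$.

Near $t=0$, the demand is the smooth solution of the budget equation and of $\phi'(a)/\psi'(b)=\mathrm e^{2t}$. Differentiating these at $0$ gives

$$\dot a+\dot b=1+r-2m,\qquad \frac{\beta}{1-m}\,\dot b-\frac\alpha m\,\dot a=2 .$$

Since $\zeta'(0)=\dot a-\dot b$, we obtain

$$\begin{aligned}\Big(\frac\alpha m+\frac\beta{1-m}\Big)\zeta'(0)&=\Big(\frac\beta{1-m}-\frac\alpha m\Big)(1+r-2m)-4\\&=(1+r)\beta+(1-r)\alpha-(1-r)\beta\,\frac m{1-m}-(1+r)\alpha\,\frac{1-m}m-4 .\end{aligned}$$

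The supremum of the last expression over $m\in(0,1)$ is

$$\big(\sqrt{(1+r)\beta}-\sqrt{(1-r)\alpha}\big)^2-4>0 .$$

We can therefore fix $m$ with $\zeta'(0)>0$. Then $\zeta(t)>0$ for small $t>0$.

For large $t$ we have $b(t)>1$. Otherwise the budget equation would give $a(t)\ge\frac12-\mathrm e^{-2t}\ge\frac14$. Optimality would then require $\psi'(1)\le\mathrm e^{-2t}\phi'(\frac14)$, which is false for large $t$. So the second good is in excess demand, and $\zeta(t)<0$ by Walras' law.

Thus $\zeta$ vanishes at some $t^*>0$. By symmetry, $-t^*$ is an equilibrium too. By Proposition 3, the values $-t^*,0,t^*$ give three equilibria with distinct forward prices. □

**Remark 3.** When $\alpha=0$, the example can be placed within the assumptions of [10]. Choose a positive level smaller than $b(-t^*)$, $b(0)$ and $b(t^*)$. Below that level, replace $\psi$ by its second-order Taylor polynomial there. The new function is $C^2$ on $[0,\infty)$, strictly increasing and strictly concave, with relative risk aversion in $[0,\beta]$. The three equilibria persist, and $t=0$ remains isolated. So the hypotheses of [10] imply neither uniqueness nor convexity of the set of equilibrium prices.

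## 6 Computation procedure

The convergence argument in Section 6 of [10] takes a gap function to be convex. This would make the set of equilibrium prices convex, so by Remark 3 it is not available in general. Under the hypotheses of Theorem 4(b), inequality (9) provides a Lyapunov function instead. We keep the two phases of [10], and update prices by the classical proportional tâtonnement.

Fix a strictly positive $P^0\in\Delta$ and numbers $\sigma_k\in(0,\frac12]$ with $\sum_k\sigma_k=\infty$ and $\sum_k\sigma_k^2<\infty$. For $k=0,1,\dots$, perform the following two phases.

**Procedure: Phase 1**

The agents' concave programs at prices $P^k$ are independent and can be solved in parallel, for instance by progressive hedging [15] as in [10]. They need only be solved approximately. We require plans $\hat x_i^k\ge0$ with $\langle P^k,\hat x_i^k\rangle=W_i(P^k)$, lying within $\sigma_k/I$ of $X_i(P^k)$ in the maximum norm. Put $\hat\zeta^k:=\sum_i\hat x_i^k-\mathbf 1$.

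**Procedure: Phase 2**

Set

$$s_k:=\frac{\sigma_k}{\max\{1,\|\hat\zeta^k\|_\infty\}},\qquad P_j^{k+1}:=P_j^k\big(1+s_k\hat\zeta_j^k\big). \tag{10}$$

Since $\langle P^k,\hat\zeta^k\rangle=0$ and $|s_k\hat\zeta^k_j|\le\frac12$, the vector $P^{k+1}$ is again a strictly positive point of $\Delta$.

**Convergence**

**Theorem 6.** *Under Assumptions F and (C), the sequence $P^k$ converges to the unique solution $\bar P$ of (5). The spot and forward prices given by (4) converge to the normalized equilibrium prices. If the $f_{i\omega}$ are also strictly concave where finite, the plans $\hat x_i^k$ converge to the equilibrium plans.*

*Proof.* For $P\in\Delta$, define

$$\Psi(P):=1-\langle[P,\bar P],\mathbf 1\rangle=\sum_j\big(\theta P_j+(1-\theta)\bar P_j-P_j^\theta\bar P_j^{1-\theta}\big).$$

This function is continuous. By the weighted arithmetic–geometric mean inequality, it is nonnegative and vanishes only at $\bar P$.

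Choose $\zeta^k\in Z(P^k)$ with $\|\hat\zeta^k-\zeta^k\|_\infty\le\sigma_k$. Since $Z(\bar P)$ contains a nonpositive vector, (9) gives $\langle[P^k,\bar P],\zeta^k\rangle\ge G(P^k,\bar P)$. For $|t|\le\frac12$, Taylor's formula gives $(1+t)^\theta\ge1+\theta t-t^2/2$. Using (10) and $\langle[P^k,\bar P],\mathbf 1\rangle\le1$, we get

$$\begin{aligned}\Psi(P^{k+1})&\le\Psi(P^k)-\theta s_k\langle[P^k,\bar P],\hat\zeta^k\rangle+\sigma_k^2/2\\&\le\Psi(P^k)-\theta s_k\,G(P^k,\bar P)+\sigma_k^2 .\end{aligned}$$

Therefore $\Psi(P^k)$ converges, and $\sum_ks_kG(P^k,\bar P)<\infty$.

Suppose that $\sum_ks_k<\infty$. Since $\hat\zeta^k\ge-\mathbf 1$, we would have $P^k_j\ge P_j^0\prod_l(1-s_l)\ge c$ for some $c\in(0,1]$ and all $j,k$. As $P_j^k(\hat\zeta_j^k+1)\le1$, this gives $\|\hat\zeta^k\|_\infty\le1/c$. Then $s_k\ge c\sigma_k$, which contradicts $\sum_k\sigma_k=\infty$.

Hence $\sum_ks_k=\infty$, and so $\liminf_kG(P^k,\bar P)=0$. By compactness of $\Delta$ and Theorem 3, a subsequence of $P^k$ converges to $\bar P$. The limit of $\Psi(P^k)$ is therefore $0$, and the whole sequence converges to $\bar P$. The price formulas in (4) are continuous at $\bar P$, because every $\bar P^1(\xi)$ is positive.

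In the strictly concave case, each $\mathcal U_i$ is strictly increasing in every coordinate where it is finite, so $\bar P$ is strictly positive. The exact demands at $P^k$ are then bounded. By the closed-graph argument in the proof of Theorem 4(a), their only cluster point is the equilibrium plan. Since $\sigma_k\to0$, the plans $\hat x_i^k$ have the same limit. □
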